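# Level crossing probabilities for which no single change of measure gives bounded relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the change of measure suggested by large deviations fails for a level crossing probability, the standard repair is to mix it with others. We determine how far any repair can go if the sampling measure may not depend on the level. The event is that a light-tailed random walk in $\mathbb R^d$, whose increments have a density, ever enters $xF$. The set $F$ avoids a cone around the drift and has a unique, nondegenerate most likely entrance point, near which its boundary is smooth. The sampling measure is an arbitrary law on paths, and each path is weighted by its likelihood ratio at the entrance time. Let $\kappa<1$ be the largest curvature of $\partial F$ at the entrance point, relative to the level surface of the rate function. Bounded relative error is attainable if and only if $\kappa<1/2$. For $\kappa\ge1/2$, the smallest relative second moment attainable at all levels from $x$ to $rx$ has exact order $(\log r)^{2\kappa-1}$ times an explicit power of $\log\log r$. For $\kappa>1/2$, an integral test identifies the growth rates attainable as $x\to\infty$. All cases occur for bivariate normal walks.

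## 1. Introduction

Siegmund's estimator [16] of a level crossing probability has two virtues. Its relative error stays bounded as the level grows, and its sampling measure does not depend on the level, so one set of runs estimates the whole tail. Glasserman and Wang [9] showed that in two dimensions the analogous exponential twist can do far worse than naive simulation. They traced the failure to a second, less likely way for the event to occur and repaired it with a second twist. The repaired estimator has both virtues again.

Results for more general events give up one or the other. Fixed mixtures of twists, as in Sadowsky and Bucklew [14], Collamore [5] and Bucklew, Nitinawarat and Wierer [3], are proved efficient on the logarithmic scale. Chan and Lai [4], responding to [9], obtain bounded relative error for smooth nonlinear boundaries, but their mixing density changes with the level. The adaptive schemes of Dupuis and Wang [6] also take the rarity parameter as an input. Glasserman and Juneja [8] construct mixtures that serve an interval of thresholds for a sum of given length. The impossibility results in this literature, such as those in [4], [5] and [9], concern restricted classes of measures, typically twists or their mixtures.

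We show here that the two virtues can be incompatible, whatever measure is used. The event in [9] is that the larger of two coordinates of a random walk ever exceeds $x$. Replace the maximum by the Euclidean norm of the positive part, and take normal increments with means $-1$, variances $1$ and correlation $1/2$. This event has a unique most likely path and exact exponential asymptotics. Nevertheless, the relative second moment of the likelihood ratio estimator tends to infinity under every fixed measure on paths. No measure makes it $O((\log x)^{1/3})$, although for each $\varepsilon>0$ some measure makes it $O((\log x)^{1/3}(\log\log x)^{\varepsilon})$. The obstruction is the law of the iterated logarithm for fluctuations around the most likely path.

## 2. Problem setting

Let $d\ge2$, let $X_1,X_2,\dots$ be the coordinates on $(\mathbb R^d)^{\mathbb N}$, and let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Under $P$ the $X_i$ are i.i.d., with partial sums $S_n$ and $\psi(\theta)=\log E[e^{\theta\cdot X_1}]$. For a nonempty closed set $F$, put

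$$T=T(x)=\inf\{n\ge 0:S_n\in xF\},\qquad A_x=\{T<\infty\},\qquad \alpha(x)=P(A_x).$$

A *sampling measure* is any probability measure $Q$ on the sequence space. The increments may be dependent and nonstationary under $Q$. Let $L_x$ be the density of $P$ with respect to $Q$ on the part of $\mathcal F_T$ contained in $A_x$. The estimator $L_x\mathbf 1_{A_x}$ is unbiased under $Q$, with relative second moment

$$M_Q(x)=E_Q[L_x^2;A_x]/\alpha(x)^2. \tag{1}$$

We set $M_Q(x)=\infty$ if the density does not exist. *Bounded relative error* means $\limsup_{x\to\infty}M_Q(x)<\infty$. As in [9], the measure $Q$ stays fixed while $x$ varies.

Three assumptions are in force throughout.

**(A1)** $X_1$ has a density and mean $\mu\neq0$. The set $\Theta=\{\psi\le0\}$ is compact, and $\psi$ is finite in a neighborhood of it.

For $\theta$ in $\Gamma=\{\psi=0\}$, the twisted measure $P_\theta$ has density $e^{\theta\cdot S_n}$ with respect to $P$ on $\mathcal F_n$. The rate function for hitting a point is $I(z)=\max_{\theta\in\Theta}\theta\cdot z$. For $z\ne0$ the maximizer is the unique $\theta_z\in\Gamma$ at which $\nabla\psi$ is a positive multiple of $z$. Thus $I$ is positive except on the ray through $\mu$.

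**(A2)** $F$ is disjoint from a closed cone with $\mu$ in its interior, and $I$ has a unique minimizer $z_0$ over $F$.

The first half of (A2) gives a constant $C$ with

$$0<|z|\le C\,I(z),\qquad z\in F. \tag{2}$$

Rescaling $F$ and $x$, we take $I(z_0)=1$. Write $\theta_0=\theta_{z_0}$. Then $\bar P=P_{\theta_0}$, with expectation $\bar E$, is the measure suggested by large deviations, and $\bar EX_1=\nu z_0$ for some $\nu>0$.

Choose linear coordinates $z=(u,v)\in\mathbb R\times\mathbb R^{d-1}$ in which $u=\theta_0\cdot z$ and $z_0=(1,0)$. Write $S_n=(U_n,V_n)$, and normalize $v$ so that $V_1$ has covariance $\nu\,\mathrm{Id}$ under $\bar P$. Expanding $\psi$ shows that near $\theta_0=(1,0)$ the surface $\Gamma$ consists of the points

$$\theta(s)=(1-q(s),\,s),\qquad q(s)=\tfrac12|s|^2+O(|s|^3). \tag{3}$$

For a symmetric matrix $H$, write $H[v]=v^\top Hv$.

**(A3)** Near $z_0$, $F=\{u\ge1-\varphi(v)\}$, where $\varphi(v)=\frac12H[v]+O(|v|^3)$ and the eigenvalues $\kappa_1\ge\dots\ge\kappa_{d-1}$ of $H$ are less than $1$.

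Put $\kappa=\kappa_1$ and let $m$ be its multiplicity. By (3), the surface $\{I=1\}$ is $u=1-\frac12|v|^2+O(|v|^3)$ near $z_0$, so the $\kappa_i$ are the curvatures of $\partial F$ relative to that surface. Minimality of $z_0$ already forces $\kappa\le1$, and the strict inequality excludes only degenerate contact. A convex $F$ has $\kappa\le0$.

Section 3 decides when bounded relative error is possible, and Section 4 finds the best performance when it is not. All proofs are in Section 5.

## 3. When bounded relative error is possible

Let $\tau(\ell)=\inf\{n:U_n\ge\ell\}$ and $\chi(\ell)=U_{\tau(\ell)}-\ell$. By the renewal theorem ([17], Chapter 8), under $\bar P$ the overshoot $\chi(\ell)$ converges in distribution, as $\ell\to\infty$, to a variable $\chi$ with a density on $(0,\infty)$. Let $\xi$ be standard normal in $\mathbb R^{d-1}$ and independent of $\chi$, and set

$$W_x=e^{x-U_T}\mathbf 1_{A_x},\qquad W=\exp\big(\tfrac12H[\xi]-\chi\big).$$

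Thus $e^{-x}W_x$ is the estimator based on $\bar P$.

**PROPOSITION 1.** *Assume* (A1)–(A3).

(i) *$\bar P(A_x)\to1$, and $\bar E[\Xi f(W_x)]\to\bar E[\Xi]\,E[f(W)]$ for every bounded random variable $\Xi$ and bounded continuous function $f$.*

(ii) *$e^x\alpha(x)\to EW=E[e^{-\chi}]\det(\mathrm{Id}-H)^{-1/2}$.*

Asymptotics of this kind are familiar from nonlinear renewal theory [11] and from [2]. We include a proof because we need the factor $\Xi$. The proposition says that $\bar P$ meets the stronger of the two consistency criteria in [9], for every $\kappa<1$.

**THEOREM 1.** *Assume* (A1)–(A3).

(i) *If $\kappa<1/2$, then*

$$\inf_Q\limsup_{x\to\infty}M_Q(x)=\frac{E[e^{-2\chi}]}{(E[e^{-\chi}])^2}\prod_{i=1}^{d-1}\frac{1-\kappa_i}{\sqrt{1-2\kappa_i}}. \tag{4}$$

*Finite mixtures of twists come arbitrarily close to this value. No measure other than $\bar P$ can attain it.*

(ii) *If $\kappa\ge1/2$, then $M_Q(x)\to\infty$ for every $Q$.*

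Our first example is the one in Section 4 of [9], under (A1). There $F=\{\max(z_1,z_2)\ge1\}$, both coordinates have negative drift, and their decay rates differ. The point $z_0$ lies inside a flat face, so $\kappa=0$, and (4) gives the best constant that any repair of that example can approach.

For the second example, let $X_1$ be bivariate normal with means $-1$, variances $1$ and correlation $\rho\in(\sqrt2-1,1)$. Before rescaling, let

$$F=\{z:(z_1^+)^2+(z_2^+)^2\ge1\}.$$

This is the union of the half-planes $\{w\cdot z\ge1\}$ over nonnegative unit vectors $w$. On each half-plane $I$ has a unique minimizer, and the minimum is the positive root $\gamma(w)$ of $\psi(\gamma w)=0$. With $t=w_1+w_2\in[1,\sqrt2]$,

$$2/\gamma(w)=(1-\rho)/t+\rho t.$$

The right side is convex in $t$ and is larger at $\sqrt2$ than at $1$. So (A2) holds, with $z_0$ on the diagonal and minimum rate $\gamma=2\sqrt2/(1+\rho)$. The coordinates of Section 2 are

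$$u=\gamma\,\frac{z_1+z_2}{\sqrt2},\qquad v=\Big(\frac{\nu}{1-\rho}\Big)^{1/2}\frac{z_1-z_2}{\sqrt2},\qquad \nu=\sqrt2\,\gamma.$$

In them the rescaled circle $|z|=1/\gamma$ is $u^2+\kappa v^2=1$, where

$$\kappa=2(1-\rho)/(1+\rho).$$

Bounded relative error is therefore possible exactly when $\rho>3/5$. The example in the Introduction has $\rho=1/2$ and $\kappa=2/3$.

## 4. Optimal rates of growth

We first let $Q$ be tailored to a given range of levels. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants depending only on the walk and $F$.

**THEOREM 2.** *Assume* (A1)–(A3) *and $\kappa\ge1/2$. There are $x_0$ and $r_0$ such that, for all $x\ge x_0$ and $r\ge r_0$,*

$$\inf_Q\ \sup_{x\le y\le rx}M_Q(y)\asymp\begin{cases}(\log\log r)^{m/2},&\kappa=1/2,\\[2pt](\log r)^{2\kappa-1}(\log\log r)^{m\kappa-1},&\kappa>1/2.\end{cases}$$

Next we require one measure to serve all large levels.

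**THEOREM 3.** *Assume* (A1)–(A3).

(i) *If $\kappa=1/2$, then $\limsup_{x\to\infty}M_Q(x)/(\log\log x)^{m/2}$ is positive for every $Q$ and finite for some $Q$.*

(ii) *If $\kappa>1/2$ and $g\ge2$ is nondecreasing, then some $Q$ satisfies $M_Q(x)=O(g(x))$ if and only if*

$$\int^\infty\left[\frac{(\log g(x))^{m\kappa-1}}{g(x)}\right]^{1/(2\kappa-1)}\frac{dx}{x}<\infty. \tag{5}$$

For instance, when $\kappa>1/2$ the rate $(\log x)^{2\kappa-1}(\log\log x)^a$ is attainable exactly when $a>(m+2)\kappa-2$. For $m=1$ and $\kappa=2/3$ this reads $a>0$, as claimed in the Introduction.

Both theorems come from a description of how accuracy at one level trades against accuracy at others. For $b\ge1$, define

$$\lambda(b)=b^me^{-b^2/2},\qquad G(b)=\int_0^b a^{m-1}e^{(\kappa-1/2)a^2}\,da. \tag{6}$$

Then

$$G(b)\asymp b^m\ \text{ if }\kappa=\tfrac12,\qquad G(b)\asymp b^{m-2}e^{(\kappa-1/2)b^2}\ \text{ if }\kappa>\tfrac12. \tag{7}$$

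In both cases $b^{m-2}e^{(\kappa-1/2)b^2}=O(G(b))$.

**PROPOSITION 2.** *Assume* (A1)–(A3) *and $\kappa\ge1/2$. There are positive constants $c,C,k_0$ such that the following hold for every set $J$ of integers $k\ge k_0$ and all numbers $b_k\ge1$.*

(i) *If $\sum_{k\in J}\lambda(b_k)\le1$, then some mixture of twists $Q$ has $M_Q(x)\le CG(b_k)$ for all $k\in J$ and $x\in[e^k,e^{k+1}]$.*

(ii) *If $J$ is finite and $\sum_{k\in J}\lambda(b_k)\ge1$, then every $Q$ has $M_Q(x)\ge cG(b_k)$ for some $k\in J$ and $x\in[e^k,e^{k+1}]$.*

REMARKS. (a) The mechanism is roughly as follows. A path whose transverse fluctuation at level $x$ is $y\sqrt x$ has $W_x^2\approx e^{H[y]}$. A good sampler must favor paths with large $y$ much more than $\bar P$ does. But its density with respect to $\bar P$ is a supermartingale, hence bounded along almost every path, while large fluctuations recur along almost every path. The series $\sum\lambda(b_k)$ is the one in Kolmogorov's test for upper functions of $m$-dimensional Brownian motion [10]. The link between nonnegative martingales, mixtures of twists and the iterated logarithm goes back to Ville [18] and Robbins and Siegmund [13]. Our mixtures adapt those of [13].

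(b) The lower bounds extend to stratified estimators such as the repaired estimator of [9]. Suppose $Z_j\ge0$ is generated under $Q_j$, $j=1,\dots,n$, and $\sum_jE_{Q_j}[Z_j;B]=P(B\cap A_x)$ for all $B\in\mathcal F_T$. Choose $j$ uniformly and report $nZ_j$. Its conditional mean given $\mathcal F_T$ is $L_x\mathbf 1_{A_x}$ for $Q=n^{-1}\sum_jQ_j$. By Jensen's inequality, $\sum_jZ_j$ has relative second moment at least $M_Q(x)/n$.

(c) Relative curvature $1/2$ is a known threshold for the variance of a single twist. See Li, Reimann, Schorlepp and Stadler [12] for Gaussian small-noise problems, where the determinants in (4) also appear. What Theorems 1–3 add is that the threshold binds every fixed measure, together with the cost of crossing it. Secondary ways of reaching $F$, which cause the failures in [9], affect neither the constant (4) nor the rates above.

(d) The results concern likelihood ratio weighting of the stopped path, and do not cover control variates or conditional Monte Carlo. They also depend on the measure being shared between levels. By Theorem 2 with $r$ fixed, changing the measure whenever the level doubles restores bounded relative error, in agreement with [4]. Finally, $M_Q$ governs the number of replications and takes no account of their length.

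## 5. Proofs

Constants $c,C>0$ may change from line to line but never depend on $x$, $Q$, $J$ or the $b_k$. The level $x$ is always taken large. We use two standard results on the mean-zero walk $V_n$ under $\bar P$.

- Since third moments are finite, the normal approximation to $V_n/\sqrt n$ has error $O(n^{-1/2})$, uniformly over convex sets [15].
- Since fourth moments are finite, on an enlarged probability space there is a standard Brownian motion $B$ in $\mathbb R^{d-1}$ with $V_n-B(\nu n)=O(n^{1/4})$ almost surely [7].

Given $Q$, let $D_n$ be the density with respect to $\bar P$ of the absolutely continuous part of $Q$ on $\mathcal F_n$. It is a nonnegative $\bar P$-supermartingale with $D_0=1$. Since $dP/d\bar P=e^{-U_n}$ on $\mathcal F_n$, summing over the events $\{T=n\}$ gives

$$(e^x\alpha(x))^2M_Q(x)=\bar E[W_x^2/D_T;A_x]. \tag{8}$$

Both sides are infinite if $L_x$ does not exist. For a mixture $Q=\int_\Gamma P_\theta\,\pi(d\theta)$ we have $1/L_x=\int e^{\theta\cdot S_T}\pi(d\theta)$.

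The first lemma disposes of entrances away from $z_0$ by the covering idea of [14].

**LEMMA 1.** *For each $\delta>0$ there are $\eta>0$ and $\theta_1,\dots,\theta_N\in\Gamma$ such that $\max_j\theta_j\cdot z\ge1+\eta$ whenever $z\in F$ and $|z-z_0|\ge\delta$.*

PROOF. By (2), $I$ has compact sublevel sets on $F$, so its infimum over these $z$ exceeds $1$. If the $\theta_j$ form an $\varepsilon$-net of $\Gamma$, then $\max_j\theta_j\cdot z\ge I(z)-\varepsilon|z|\ge(1-C\varepsilon)I(z)$ on $F$. Take $\varepsilon$ small. □

Let $A_x^*=A_x\cap\{|S_T/x-z_0|<\delta\}$. Each $e^{\theta_j\cdot S_n}$ is a $P$-martingale, so Lemma 1 gives

$$P(A_x\setminus A_x^*)\le Ne^{-(1+\eta)x},\qquad L_x\le p^{-1}e^{-(1+\eta)x}\ \text{ on }A_x\setminus A_x^*. \tag{9}$$

The second bound holds for any mixture that gives mass at least $p$ to each of $\theta_1,\dots,\theta_N$.

Fix $\varepsilon\in(0,1/4)$ with $4\varepsilon<1-\kappa$. If $\kappa<1/2$, require also $3\varepsilon<1/2-\kappa$. On $A_x$ put $Y=V_T/\sqrt x$.

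**LEMMA 2.** *There are $\delta>0$ and $C_0$ such that, on $A_x^*$, the quantity $\Delta=C_0|Y|^3/\sqrt x$ is at most $\varepsilon|Y|^2$ and*

$$U_T\ge x-\tfrac12H[Y]-\Delta, \tag{10}$$

$$\theta(y/\sqrt x)\cdot S_T\ge x-\tfrac12H[Y]+\tfrac12|Y|^2-\Delta-C\qquad\text{if }|y-Y|\le1. \tag{11}$$

*Moreover,*

$$\bar E\big[e^{(1/2-\varepsilon)|Y|^2};A_x^*\big]\le C. \tag{12}$$

PROOF. Take $\delta$ small enough that (A3) applies within $\delta$ of $z_0$ and that (3) applies, with $0\le q<1$, for $|s|\le2\delta$. On $A_x^*$ we have $|Y|<\delta\sqrt x$ and $U_T\ge x-x\varphi(Y/\sqrt x)$, which gives (10). If $|y-Y|\le1$, then $s=y/\sqrt x$ has $|s|\le2\delta$, and

$$\begin{aligned}\theta(s)\cdot S_T&\ge x(1-q(s))\big(1-\varphi(Y/\sqrt x)\big)+y\cdot Y\\&=x-\tfrac12H[Y]+y\cdot Y-\tfrac12|y|^2+O\big((1+|Y|^3)/\sqrt x\big).\end{aligned}$$

Since $y\cdot Y-\frac12|y|^2\ge\frac12|Y|^2-\frac12$, this gives (11). The constant $C_0$ does not increase as $\delta$ shrinks, so we may arrange $C_0\delta\le\varepsilon$.

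For (12), use instead $U_T\le(1+\delta)x$. For the same $y$ and small enough $\delta$,

$$(\theta(s)-\theta_0)\cdot S_T\ge y\cdot Y-\tfrac12(1+C\delta)|y|^2\ge\tfrac12(1-\varepsilon)|Y|^2-C.$$

For each fixed $s$ we have $\bar E[e^{(\theta(s)-\theta_0)\cdot S_T};A_x]=P_{\theta(s)}(A_x)\le1$. Integrate this against the finite measure $(1+|y|)^{-d}dy$ on $\{|y|\le2\delta\sqrt x\}$, and keep only the part $|y-Y|\le1$. The result is $\bar E[(2+|Y|)^{-d}e^{(1-\varepsilon)|Y|^2/2};A_x^*]\le C$, which implies (12). □

We keep this $\delta$ from now on. The next lemma replaces the curved boundary by a flat one whose height is known shortly before the crossing, as in [11]. Put

$$n_x=\lfloor(x-x^{2/3})/\nu\rfloor,\qquad\hat Y=V_{n_x}/\sqrt x,\qquad\ell_x=x-\tfrac12H[\hat Y].$$

**LEMMA 3.** *There are events $\Omega_x$, increasing in $x$, with $\bar P(\Omega_x^c)=O(1/x)$ and the following property. For large $x$, on $\Omega_x$ the event $A_x^*$ occurs, $|Y-\hat Y|\le x^{-1/7}$, $\max_{n\le n_x}U_n\le\ell_x-\frac12x^{2/3}$, and*

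$$n_x<\tau(\ell_x-x^{-1/7})\le T\le\tau(\ell_x+x^{-1/7}). \tag{13}$$

PROOF. Let $\Omega_x$ be the event that

$$|S_j-S_i-(j-i)\nu z_0|\le\sqrt{j-i}\,\log^2(x\vee j)\qquad\text{for all }0\le i<j.$$

The increments have an exponential moment under $\bar P$, so each inequality fails with probability at most $Ce^{-c\log^2(x\vee j)}$. Summing gives $\bar P(\Omega_x^c)=O(1/x)$.

Work on $\Omega_x$, and let $n_x'=\lceil(x+x^{2/3})/\nu\rceil$. For $n\le n_x'$, both $U_n-\nu n$ and $V_n$ are $O(\sqrt x\log^2x)$. Hence $x\varphi(V_n/x)$ and $\ell_x-x$ are $O(\log^4x)$, and the bound on $\max_{n\le n_x}U_n$ follows.

For these $n$, the point $S_n/x$ is within $o(1)$ of the segment from $0$ to $z_0$. That segment meets the closed set $F$ only at $z_0$, because $I(tz_0)=t$. So for $n\le n_x'$, we have $S_n\in xF$ if and only if

$$U_n+x\varphi(V_n/x)\ge x, \tag{14}$$

and in that case $|S_n/x-z_0|<\delta$. Inequality (14) fails for $n\le n_x$ and holds for $n=n_x'$. Thus $A_x^*$ occurs and $T\in(n_x,n_x']$. The two passage times in (13) lie in the same interval.

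On that interval $V_n-V_{n_x}=O(x^{1/3}\log^2x)$. Therefore $|V_n/\sqrt x-\hat Y|$ and $|x\varphi(V_n/x)-\frac12H[\hat Y]|$ are both at most $x^{-1/7}$. Together with (14), this proves the remaining claims. □

**PROOF OF PROPOSITION 1.** Lemma 3 gives $\bar P(A_x^*)\to1$. Let $\chi'$ be the overshoot at the first $n\ge n_x$ with $U_n\ge\ell_x-x^{-1/7}$. The gap $\ell_x-U_{n_x}$ is $\mathcal F_{n_x}$-measurable and tends to infinity in probability. The Markov property, the renewal theorem and the central limit theorem therefore give $(\hat Y,\chi')\Rightarrow(\xi,\chi)$. The same argument applies conditionally on any event of positive probability in a fixed $\mathcal F_k$.

The event $\Omega_x\cap\{\chi'\ge2x^{-1/7}\}$ has probability tending to $1$. On it the three stopping times in (13) coincide, and $W_x=\exp(\frac12H[\hat Y]+x^{-1/7}-\chi')$. This proves (i) for $\mathcal F_k$-measurable $\Xi$. Approximation in $L^1$ gives the general case.

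By (10), $W_x\le e^{(\kappa/2+\varepsilon)|Y|^2}$ on $A_x^*$. Since $\kappa/2+\varepsilon<1/2-\varepsilon$, (12) makes $W_x\mathbf 1_{A_x^*}$ uniformly integrable. By (9),

$$e^x\alpha(x)=\bar E[W_x;A_x^*]+O(e^{-\eta x})\to EW.\qquad\square$$

**PROOF OF THEOREM 1.** Under $\bar P$, $D_n$ converges almost surely to some $D_\infty$ with $\bar ED_\infty\le1$. By Lemma 3, $D_T\to D_\infty$ in probability. For each $K>0$, Proposition 1(i) then gives

$$\bar E\big[(W_x^2\wedge K)(D_T^{-1}\wedge K);A_x\big]\to E[W^2\wedge K]\;\bar E[D_\infty^{-1}\wedge K].$$

Let $K\to\infty$, and use (8) and Jensen's inequality:

$$\liminf_{x\to\infty}M_Q(x)\ge\frac{EW^2}{(EW)^2}\,\bar E[D_\infty^{-1}]\ge\frac{EW^2}{(EW)^2}. \tag{15}$$

If $\kappa\ge1/2$, then $EW^2=\infty$, which proves (ii).

If $\kappa<1/2$, then $EW^2=E[e^{-2\chi}]\det(\mathrm{Id}-2H)^{-1/2}$, so the last member of (15) is the right side of (4). Equality in (15) forces $D_\infty=1$. Then $D_n\ge\bar E[D_\infty\mid\mathcal F_n]=1$ for all $n$, so $Q=\bar P$.

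For the upper bound, give mass $p$ to each of $\theta_1,\dots,\theta_N$ and mass $1-Np$ to $\theta_0$. By (9), the event $A_x\setminus A_x^*$ contributes $o(1)$ to $M_Q(x)$. The rest satisfies

$$e^{2x}E_Q[L_x^2;A_x^*]\le(1-Np)^{-1}\bar E[W_x^2;A_x^*].$$

Since $\kappa+2\varepsilon<1/2-\varepsilon$, (10) and (12) make $W_x^2\mathbf 1_{A_x^*}$ uniformly integrable. The last expectation therefore tends to $EW^2$. Let $p\downarrow0$. □

From here on $\kappa\ge1/2$. Write $y=(y',y'')$, where $y'\in\mathbb R^m$ is the component in the top eigenspace of $H$ and $y''$, possibly absent, is the orthogonal component. We take $k_0$ large enough that the preceding lemmas apply, and $e^x\alpha(x)\asymp1$, for $x\ge e^{k_0}$.

**PROOF OF PROPOSITION 2(i).** Replace $b_k$ by $\min(b_k,2\sqrt{\log k})$. This does not increase $G(b_k)$, and we still have $\sum\lambda(b_k)\le C$. Define

$$w_k(y)=(1+|y'|/b_k)^{-d}(1+|y''|)^{-d}.$$

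Let $\pi_k$ be the image under $s\mapsto\theta(s)$ of the measure

$$e^{-b_k^2/2}\,w_k(e^{k/2}s)\,e^{k(d-1)/2}\,ds,\qquad|s|\le2\delta.$$

Its mass is at most $C\lambda(b_k)$. Add unit masses at $\theta_0,\dots,\theta_N$ to $\sum_{k\in J}\pi_k$, normalize, and let $Q$ be the resulting mixture. The normalizing constant is at most $C$. By (9), it suffices to bound $e^{2x}E_Q[L_x^2;A_x^*]$.

Fix $k\in J$ and $x\in[e^k,e^{k+1}]$, and write $b=b_k$ and $w=w_k$. In the variable $y=s\sqrt x$, the density of $\pi_k$ is at least $ce^{-b^2/2}w(y)$. Also $w(y)\ge cw(Y)$ when $|y-Y|\le1$. Apply (10) to the atom at $\theta_0$ and (11) to $\pi_k$. On $A_x^*$ this gives

$$1/L_x\ge c\,e^{x-H[Y]/2-\Delta}\Big(1+w(Y)e^{(|Y|^2-b^2)/2}\Big).$$

Using (10) again, and $w\le1$, we obtain

$$e^{2x}E_Q[L_x^2;A_x^*]=\bar E[W_xe^xL_x;A_x^*]\le C\,\bar E[e^{2\Delta}h(Y);A_x^*], \tag{16}$$

where

$$h(y)=e^{H[y]}\min\{1,e^{(b^2-|y|^2)/2}\}/w(y).$$

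We split the last expectation at $|Y|=K\sqrt{\log k}$, where $(1-\kappa-4\varepsilon)K^2=2$. Above this radius, since $e^{b^2/2}\le k^2$,

$$e^{2\Delta}h(Y)\le Ck^2e^{(\kappa-1/2+3\varepsilon)|Y|^2}\le Ce^{(1/2-\varepsilon)|Y|^2}.$$

By (12), this region contributes $O(1)$.

Below this radius, $\Delta=O(1)$ and $h\le k^C$, so $\Omega_x^c$ contributes $O(1)$. On the ball of radius $K\sqrt{\log k}+2$, the function $\log h$ has Lipschitz constant $O(\sqrt{\log k})$. Hence $h(Y)\le Ch(\hat Y)$ on $\Omega_x$.

Cover the ball of radius $K\sqrt{\log k}+1$ by at most $k^C$ disjoint cubes of side $1/k$. On each cube $h$ varies by a bounded factor. The covariance of $\hat Y$ is $(1+O(x^{-1/3}))\mathrm{Id}$, so $\hat Y$ and $\xi$ give each cube the same probability up to $O(x^{-1/3})$. As $x\ge e^k$, the accumulated error is $O(1)$. Thus (16) is at most $C+C\,Eh(\xi)$.

Finally, $H[y]\le\kappa|y|^2-c|y''|^2$. For $a\ge1$, the integral of $(1+|y''|)^de^{-c|y''|^2}$ over the sphere $|y|=a$ is at most $Ca^{m-1}$. Indeed, where $|y''|\le a/2$, surface measure projects onto at most $Ca^{m-1}dy''$, and the rest of the sphere contributes $O(e^{-ca^2/8})$. In polar coordinates,

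$$\begin{aligned}Eh(\xi)&\le C+CG(b)+Ce^{b^2/2}\int_b^\infty a^{m-1}(a/b)^de^{-(1-\kappa)a^2}\,da\\&\le CG(b)+Cb^{m-2}e^{(\kappa-1/2)b^2}\le CG(b).\qquad\square\end{aligned}$$

For the lower bound we follow one path through many levels. Let $Z_t=e^{-t/2}B(e^t)$. This is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|t|/2}\mathrm{Id}$ at lag $t$.

**LEMMA 4.** *There is a constant $c_1>0$ such that, $\bar P$-almost surely, for all sufficiently large $k$,*

$$\int_k^{k+1}W_{e^t}^2\,dt\ge c_1\int_k^{k+1}e^{H[Z_t]}\,dt. \tag{17}$$

PROOF. The ascending ladder heights of $U_n$ are i.i.d. with finite variance. A ladder step of height $a$ contributes $(1-e^{-2a})/2$ to the integral of $e^{-2\chi(\cdot)}$. The law of the iterated logarithm for these i.i.d. contributions and heights gives a constant $c_0>0$ with

$$\int_0^\ell e^{-2\chi(u)}du=c_0\ell+o(\ell^{2/3})\qquad\text{a.s.} \tag{18}$$

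Put $\beta(x)=H[B(x)]/(2x)$. Almost surely $B(x)=O(\sqrt x\log x)$, and the oscillation of $B$ within distance $2x^{2/3}$ of $x$ is $O(x^{1/3}\log x)$. So $\beta$ oscillates by $o(1)$ on $[x,x+x^{2/3}]$, and the strong approximation gives $\ell_x=x-\beta(x)+o(1)$. Almost surely, too, $\Omega_x$ occurs for all large $x$.

Divide $[e^k,e^{k+1}]$ into intervals with lengths between $\frac12e^{2k/3}$ and $e^{2k/3}$. Let $\mathcal I$ be one of them, and let $\beta_0$ be the value of $\beta$ at its left endpoint. For large $k$ and $x\in\mathcal I$, (13) gives $T(x)\le\tau(x-\beta_0+1)$. Since $U_n\le U_{\tau(\ell)}$ whenever $n\le\tau(\ell)$,

$$W_x\ge\exp\{\beta_0-1-\chi(x-\beta_0+1)\}.$$

By (18), uniformly over these intervals,

$$\int_{\mathcal I}W_x^2\,dx\ge(c_0e^{-2}-o(1))\,|\mathcal I|\,e^{2\beta_0}\ge(c_0e^{-2}-o(1))\int_{\mathcal I}e^{2\beta(x)}dx.$$

Sum over $\mathcal I$ and substitute $x=e^t$. The Jacobian varies by at most a factor $e$, and $2\beta(e^t)=H[Z_t]$. □

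The last lemma is a sojourn time estimate of a standard type; compare [1].

**LEMMA 5.** *For $b\ge1$, the variable*

$$\zeta_k(b)=\frac{\lambda(b)}{G(b)}\int_k^{k+1}e^{\kappa|Z_t'|^2}\mathbf 1\{|Z_t'|\le b,\ |Z_t''|\le1\}\,dt$$

*has mean $c_2\lambda(b)$ and second moment at most $C\lambda(b)$, where $c_2>0$ is a constant.*

PROOF. The mean follows from (6) in polar coordinates. For the second moment, take $k=0$ and let $\sigma_a$ be the time in $[0,1]$ during which $|Z_t'|>a$, where $a\ge1$.

Fix $t\in(0,1]$ and put $\omega=\tanh(t/4)\in[t/5,1/4]$. The standardized sum and difference of $Z_0'$ and $Z_t'$ are independent standard normal vectors $\xi_1,\xi_2$ in $\mathbb R^m$, and

$$|Z_0'|^2+|Z_t'|^2=2(|\xi_1|^2+\omega|\xi_2|^2)/(1+\omega).$$

If both norms exceed $a$, then $|\xi_1|^2>u$, where $u=(1+\omega)a^2-\omega|\xi_2|^2$. Given $\xi_2$, this has probability at most $C(1+u^+)^{m/2-1}e^{-u/2}$. The polynomial factor is at most $Ca^{m-2}(1+|\xi_2|)$. For $m\ge2$ this follows from $u\le2a^2$, and for $m=1$ from $a^2\le(1+u^+)(1+|\xi_2|^2)$. Averaging over $\xi_2$ and integrating over $t$, we get

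$$\bar E\sigma_a^2\le C\int_0^1a^{m-2}e^{-(1+t/5)a^2/2}\,dt\le Ca^{m-4}e^{-a^2/2}.$$

The integral defining $\zeta_0(b)$ is at most $e^\kappa+\int_1^b2\kappa ae^{\kappa a^2}\sigma_a\,da$. By Minkowski's inequality, its $L^2$ norm is at most

$$C+C\int_1^ba^{m/2-1}e^{(\kappa-1/4)a^2}da\le Cb^{m/2-2}e^{(\kappa-1/4)b^2}\le\frac{CG(b)}{\sqrt{\lambda(b)}}.\qquad\square$$

**PROOF OF PROPOSITION 2(ii).** Put $\Lambda=\sum_{k\in J}\lambda(b_k)\ge1$ and $\zeta=\sum_{k\in J}\zeta_k(b_k)$. The transition operator of $Z$ over time $t$ has norm $e^{-t/2}$ on mean-zero square-integrable functions. By the Markov property, the terms of $\zeta$ with indices $j\ne k$ have correlation at most $e^{-(|j-k|-1)/2}$. Lemma 5 therefore gives $\bar E\zeta=c_2\Lambda$ and $\operatorname{Var}\zeta\le C\Lambda\le C\Lambda^2$. By the Paley–Zygmund inequality,

$$\bar P(\zeta\ge c_2\Lambda/2)\ge3p$$

for some $p>0$ that does not depend on $J$, the $b_k$ or $k_0$.

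Increase $k_0$ so that, with probability at least $1-p$, (17) holds for all $k\ge k_0$. This choice does not involve $Q$. By the maximal inequality for nonnegative supermartingales, $\sup_nD_n\le1/p$ with probability at least $1-p$. All three events thus occur together with probability at least $p$.

When $|y''|\le1$ we have $e^{H[y]}\ge ce^{\kappa|y'|^2}$. So on the intersection of the three events,

$$\sum_{k\in J}\frac{\lambda(b_k)}{G(b_k)}\int_k^{k+1}\frac{W_{e^t}^2}{D_{T(e^t)}}\,dt\ge c\,\zeta\ge c\Lambda,$$

where the integrand is read as $0$ if $T(e^t)=\infty$. Take expectations and use (8):

$$\sum_{k\in J}\frac{\lambda(b_k)}{\Lambda}\int_k^{k+1}\frac{M_Q(e^t)}{G(b_k)}\,dt\ge c.$$

The left side is an average of the ratios $M_Q(x)/G(b_k)$, so one of them is at least $c$. □

**PROOF OF THEOREM 2.** Take $x_0=e^{k_0+1}$. For the upper bound, let $J$ index the intervals $[e^k,e^{k+1}]$ that meet $[x,rx]$. For the lower bound, let it index those contained in $[x,rx]$. Either way $|J|=\log r+O(1)$.

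Apply Proposition 2 with every $b_k$ equal to the largest root $b$ of $|J|\lambda(b)=1$. For large $r$ we have $b^2\asymp\log\log r$ and $e^{b^2/2}=|J|b^m$. By (7), $G(b)\asymp b^m$ if $\kappa=1/2$, and $G(b)\asymp|J|^{2\kappa-1}b^{2m\kappa-2}$ if $\kappa>1/2$. □

**PROOF OF THEOREM 3.** For (i), the series $\sum\lambda(b_k)$ converges for $b_k=2\sqrt{\log k}$ and diverges for $b_k=\sqrt{\log k}$. In both cases $G(b_k)\asymp(\log k)^{m/2}$. Apply Proposition 2(i) to a tail of the first series, and Proposition 2(ii) to arbitrarily remote finite stretches of the second.

For (ii), if $g$ is bounded, then (5) fails and Theorem 1(ii) applies. So let $g(x)\to\infty$, and put $\Phi(a)=[(\log a)^{m\kappa-1}/a]^{1/(2\kappa-1)}$. By (7), $\lambda(b)\asymp\Phi(G(b))$ for large $b$. The function $\Phi$ is eventually decreasing and regularly varying. Hence, for any fixed $K>0$, condition (5) is equivalent to $\sum_k\Phi(Kg(e^k))<\infty$.

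If (5) holds, define $b_k$ for large $k$ by $G(b_k)=g(e^k)$. A tail of $\sum\lambda(b_k)$ is at most $1$, and Proposition 2(i) gives a measure with $M_Q(x)\le Cg(x)$ for all large $x$.

If (5) fails, define $b_k$ by $G(b_k)=Kg(e^{k+1})$. Every tail of $\sum\lambda(b_k)$ diverges. By Proposition 2(ii), every $Q$ has $\limsup M_Q(x)/g(x)\ge cK$. Since $K$ is arbitrary, this upper limit is infinite. □
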